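\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf P}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\avg}{\operatorname*{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Whose Secret Is an Edge?\\ The Disclosure Risk of Edge Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a network does edge differential privacy (DP) actually hide? We give an answer that allows arbitrary dependence between edges, assuming instead that the adversary knows little about who occupies which position. Suppose the adversary tests all pairs of nodes and flags a fraction $\alpha$ of them, and put $k=\log(1/\alpha)/\eps$. Give each edge to one of its two endpoints, and count the edges whose endpoints both receive at least $k$ edges. We prove that the largest such count bounds the number of edges detected from any $\eps$--edge DP release, to first order as $\alpha\to0$ and apart from edges at hubs. The bound is attained at all small levels on networks made of small communities, and on every network with degrees $n^{o(1)}$ at the level of outright disclosure. We prove two further sharp results. At bounded degree, once pairs are matched on a bounded number of node groups, a release reveals at most $\eps$ nats per edge, whatever the dependence. Under $(\eps,\delta)$--DP, total disclosure can occur at one quarter of the degree that pure DP requires, and no sooner.
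\end{abstract}

\section{Introduction}

Edge differential privacy is often described as a promise that individual relationships cannot be inferred from a release. \citet{hehir} show that this description is wrong when edges are dependent. They recover it for independent edges, weaken it for models in which one edge has a bounded effect on the law of the others, and ask what can be said of other networks. They also raise a conceptual difficulty. A row of a table belongs to one person, but an edge involves two, and the privacy definition does not say whose data it is.

We show that these two questions have a common answer. We place no restriction on the dependence between edges, and we let the adversary know even the whole unlabeled network. The uncertainty concerns which person sits where. This setting contains every unattributed network model, as well as models with a public categorical covariate. We ask how many edges the adversary can detect from a single release.

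The answer is that edge DP behaves as if every edge had exactly one owner. An edge contributes $\eps$ nats toward locating its owner, a person must be located to $\log(1/\alpha)$ nats to matter at level $\alpha$, and an edge is detected when both endpoints are located. The mechanism is free to choose the owners. Our main results (Theorems~\ref{thm:upper} and~\ref{thm:lower}) make this precise with matching upper and lower bounds. The resulting risk is a function of the network that the curator holds, so evaluating it requires no fitted model.

\textbf{Related Work.} For independent records, DP bounds the power of a level-$\alpha$ test by $e^\eps\alpha$ \citep{wz,km}, and \citet{snj} bound the success of many guesses made from one release. For dependent data, \citet{gk} find the worst-case loss under positive affiliation and bound it under a Dobrushin-type condition. \citet{swc} and \citet{bai} calibrate mechanisms to transport distances and influence curves. These works, like \citet{hehir}, bound the loss for the worst single secret through the dependence in the prior. In our setting, a coupling that exchanges node labels gives a loss of order $\eps\Delta$, for maximum degree $\Delta$, and says nothing useful once $\eps\Delta$ exceeds $\log(1/\alpha)$. Empirical attacks instead score all pairs at once \citep{wu,sok}, and this is the criterion we study.

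Private community recovery in block models is also close to our subject \citep{mnvt,chen}. A trade-off between $\eps$ times the degree and the logarithm of the error rate already appears there, up to constants. To our knowledge, no earlier work determines the fraction of edges at risk in a given network or connects it to edge orientations.

Our tools are familiar. The upper bounds use group privacy as in packing arguments \citep{ht} and max-information bounds \citep{dfh}. The pure DP attacks are exponential mechanisms \citep{mt} with scores in the spirit of inverse sensitivity \citep{ad}. Our approximate DP attack builds on release by stability \citep{dl} and on the separation of pure from approximate DP in \citet{de}.

\textbf{Outline.} Section~\ref{sec:review} reviews edge DP and defines the testing problem. Section~\ref{sec:case} introduces our priors and the notion of ownership. Section~\ref{sec:main} contains the results, and Section~\ref{sec:discussion} discusses their limits. Proofs are in the appendix.

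\textbf{Notation.} Graphs are simple, have vertex set $[n]$, and are identified with their edge sets. We write $m=|G|$, $d=2m/n$ and $\dens(G)=2|G|/n^2$. The set of edges inside $S$ is $G[S]$, and $e(T)$ is the number of edges with at least one endpoint in $T$. The \emph{hub mass} is $h_\eta(G)=\max_{|T|\le\eta n}e(T)$. Throughout, $\pi$ is a uniformly random permutation of $[n]$, and $\pi G$ is $G$ relabeled by $\pi$. Logarithms are natural, and $\kl(b\|a)$ is the relative entropy of Bernoulli($b$) from Bernoulli($a$).

\section{Review of Edge Differential Privacy}\label{sec:review}

\begin{definition}[\citealp{dmns,hay}]
A randomized algorithm $\M$ on graphs is \textbf{$(\eps,\delta)$--edge DP} if
\[
\Pr(\M(g)\in R)\le e^\eps\,\Pr(\M(g')\in R)+\delta
\]
for all events $R$ and all graphs with $|g\triangle g'|=1$. It is \textbf{$\eps$--edge DP} if this holds with $\delta=0$.
\end{definition}

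Iterating gives \emph{group privacy}: if $|g\triangle g'|\le j$, then
\begin{equation}\label{eq:group}
\Pr(\M(g)\in R)\le e^{j\eps}\big(\Pr(\M(g')\in R)+j\delta\big).
\end{equation}

An adversary who sees $\M(G)$ may test $H_0:\{u,v\}\notin G$ against $H_1:\{u,v\}\in G$ for every pair. Let $L$ be the list of pairs for which $H_0$ is rejected. Since $L$ is a post-processing of the release, we treat the mechanism and the tests as one object.

\begin{definition}
An \textbf{attack} is a randomized algorithm that maps a graph to a set $L$ of pairs. For a random graph $G$, it has \textbf{level} $\alpha$ if $\E\dens(L)\le\alpha$, and its \textbf{power} is $\beta=\E\big[|L\cap G|/|G|\big]$, with $0/0=0$.
\end{definition}

The overall rejection rate $\E\dens(L)$ exceeds the average Type~I error by at most $\E\dens(G)$. The smallest level of interest is $\alpha\approx\dens(G)$, where the list is about as long as the edge set itself. We call this \emph{outright disclosure}. From now on,
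\[
k=\frac{\log(1/\alpha)}{\eps}.
\]

\section{The Case of Arbitrary Dependence}\label{sec:case}

\subsection{Knowing the Network but Not the People}

\begin{definition}
A random graph $G$ is \textbf{$A$-anonymous} if $\Pr(G=g)\le A^n\,\Pr(\pi G=g)$ for all $g$. It is \textbf{exchangeable} if it is $1$-anonymous.
\end{definition}

Unattributed exponential random graph models are exchangeable for all statistics and parameter values. So are latent space models with i.i.d.\ positions, and so is $\pi H$ for any fixed graph $H$. The last prior describes an adversary who holds a de-identified copy of the network. A model that depends on node identities only through a public covariate with $A$ levels is $A$-anonymous, because the permutations preserving the covariate form at least a fraction $A^{-n}$ of all permutations.

\begin{example}\label{ex:class}
The $n$ pupils of a district are divided uniformly at random into classes of size $s$, and two pupils are linked when they share a class. Any one edge is determined by the others. Changing one edge produces a graph of probability zero, so the bounded-dependence condition of \citet{hehir} fails for every finite constant when $3\le s<n$.
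\end{example}

\subsection{Giving Each Edge an Owner}

\begin{definition}
An \textbf{ownership} of $G$ assigns each edge to one of its endpoints. A set $S$ of nodes is \textbf{$k$-exposable} if, under some ownership, every node of $S$ owns at least $k$ edges. The \textbf{exposure} of $G$ is
\[
\Phi_k(G)=\max\{|G[S]| : S\text{ is $k$-exposable}\}.
\]
\end{definition}

The first part of the next lemma is classical \citep{hakimi}.

\begin{lemma}\label{lem:hall}
Let $K$ be a positive integer. A set $S$ is $K$-exposable if and only if $e(T)\ge K|T|$ for all $T\subseteq S$. Every set $S_0$ has a subset $T$ such that $e(T)\le K|T|$ and $S_0\setminus T$ is $K$-exposable.
\end{lemma}

Consider a $d$-regular graph and an integer $k$. If $d<k$, then $\Phi_k=0$. If $d\ge2k$, then $\Phi_k=m$. In between, an exposable set satisfies $k|S|\le e(S)=d|S|-|G[S]|\le m$, which gives
\begin{equation}\label{eq:regular}
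\Phi_k\le(d/k-1)\,m .
\end{equation}
In this range, some nodes can be exposed only by taking edges from neighbors who then stay hidden.

\section{Interpretable Privacy through Ownership}\label{sec:main}

We first state the guarantee. Its constant does not depend on $n$, $\eps$ or the degrees.

\begin{theorem}\label{thm:upper}
For all $\eta\in(0,1)$ and $A\ge1$ there is a constant $C$ with the following property. Let $G$ be $A$-anonymous, $\alpha\le1/C$ and $k\ge C$. Then every $\eps$--edge DP attack of level $\alpha$ satisfies, with probability at least $1-\eta$,
\[
|L\cap G|\le\Phi_{(1-\eta)k}(G)+h_\eta(G)+\eta|G| .
\]
\end{theorem}

For the converse, locating two people must tell the adversary whether they could be linked. A \emph{pattern} $Q$ is a graph of locations, with loops allowed. For a map $\chi$ from a set of nodes to the vertices of $Q$, let $L_\chi$ be the set of pairs of those nodes whose locations are adjacent. Disjoint loops describe communities, and a grid describes geographic cells. Any network can also serve as its own pattern.

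\begin{theorem}\label{thm:lower}
For all $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\alpha\le1/C$ and $k\ge C$. Let $Q$ be a pattern with at most $\alpha^{-1-1/C}$ vertices, each having at most $\alpha^{-1/C}$ neighbors. Then there is an $\eps$--edge DP attack, depending only on $n,\alpha,\eps,\eta$ and $Q$, that always has $\dens(L)\le\alpha$ and performs as follows. For every graph $G$ and every $\chi:[n]\to V(Q)$ with $\dens(L_\chi)\le\alpha$, with probability at least $1-\eta$,
\[
|L\cap G|\ge\Phi_{(1+\eta)k}(G\cap L_\chi)-h_\eta(G)-\eta|G| .
\]
\end{theorem}

The two bounds meet. Say that graphs $H_n$ have \emph{no dominant hubs} if $\limsup_n h_\eta(H_n)/|H_n|\to0$ as $\eta\to0$. This is uniform integrability of the degrees divided by their mean, and it allows heavy tails.

\begin{corollary}\label{cor:exact}
Let $H_n$ be nonempty graphs with no dominant hubs, and let $\alpha\to0$ and $k\to\infty$. Assume either that
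\begin{enumerate}
\item[(a)] deleting $o(|H_n|)$ edges leaves components of at most $\alpha n$ nodes, or
\item[(b)] the maximum degree is $n^{o(1)}$, and $\dens(H_n)\le\alpha\le n^{-1+o(1)}$.
\end{enumerate}
Let $\beta^*$ be the supremum of the power of $\eps$--edge DP attacks of level $\alpha$ on $\pi H_n$. Then for every fixed $\eta\in(0,1)$,
\[
\frac{\Phi_{(1+\eta)k}(H_n)}{|H_n|}-o(1)\;\le\;\beta^*\;\le\;\frac{\Phi_{(1-\eta)k}(H_n)}{|H_n|}+o(1).
\]
In case (a), the attack need not know $H_n$.
\end{corollary}

Case (b) assumes nothing about the structure of the network beyond its degrees. For an adversary with a de-identified copy, the fraction of edges open to outright disclosure is given by the exposure at $k\sim(\log n)/\eps$.

\subsection{Application to Block Models}

In block models the exposure can be computed, which gives the optimal trade-off between level and power.

\begin{corollary}\label{cor:block}
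Divide $[n]$ uniformly at random into $b\ge1/\alpha$ equal blocks. Link pairs within a block independently with probability $db/n\le1$, and link no other pairs. If $d\to\infty$, $\alpha\to0$ and $\log(1/\alpha)/(\eps d)\to x\in(0,\infty)$, then the optimal power of an $\eps$--edge DP attack of level $\alpha$ tends to
\[
\begin{cases}
1, & x\le 1/2,\\
4(1-x)^2, & 1/2\le x\le1,\\
0, & x\ge1.
\end{cases}
\]
\end{corollary}

For fixed $\eps$, the independent-edge bound $e^\eps\alpha$ would predict vanishing power in all three ranges.

\subsection{Testing Edges within Groups}

The attack in Theorem~\ref{thm:lower} detects edges by revealing where people are. Could dependence also amplify the leak in some way that has nothing to do with groups of people? At bounded degree, it cannot.

Given a list $L$ and a partition of $[n]$ into groups, let $a(u,v)$ be the probability that a random member of the group of $u$ and an independent random member of the group of $v$ form a pair in $L$. The \emph{matched level} is
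\[
\bar\alpha=\frac1{|G|}\sum_{\{u,v\}\in G}a(u,v).
\]
This is the rejection rate among control pairs drawn from the same groups as the true edges. Define
\[
f_\eps(a)=\max\{b\in[a,1]:\kl(b\|a)\le\eps\}.
\]

\begin{theorem}\label{thm:groups}
\begin{enumerate}
\item[(a)] For all $\eps,\eta>0$ and $\Delta$ there are a constant $C$ and a rule that computes, from $L$ alone, a partition into at most $C$ groups, with the following property. If $G$ is exchangeable, has $n\ge C$ nodes and has all degrees in $[1,\Delta]$, then every $\eps$--edge DP attack satisfies, with probability at least $1-\eta$,
\[
|L\cap G|/|G|\le f_\eps(\bar\alpha)+\eta .
\]
\item[(b)] The function $f_\eps$ is optimal. Fix $\eps,\eta>0$ and $a\in(0,1)$. In Example~\ref{ex:class} with $s$ a large constant, there is an $\eps$--edge DP attack for which, with probability tending to one, $|L\cap G|/|G|\ge f_\eps(a)-\eta$ and $\bar\alpha=a+o(1)$ for all partitions into a bounded number of groups.
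\end{enumerate}
\end{theorem}

The degree affects the number of groups but not the curve $f_\eps$. In particular, full power requires $\bar\alpha\ge e^{-\eps}$ in the limit, just as the bound $\beta\le e^\eps\alpha$ would suggest. A version of the usual claim about edge DP thus survives arbitrary dependence at the nominal $\eps$, provided that inference through group membership is set aside.

\subsection{Ownership under Approximate DP}

Single ownership is a property of pure DP. When $\delta>0$, an edge can count for both endpoints, and twice for each.

\begin{theorem}\label{thm:approx}
\begin{enumerate}
\item[(a)] For all $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be exchangeable with $n\ge C$ and $\dens(G)\le1/C$, and let $\alpha\le1/C$ and $k\delta\le\alpha^C$. Let $V_+$ be the set of nodes of degree at least $(1-\eta)k/2$. Then every $(\eps,\delta)$--edge DP attack of level $\alpha$ satisfies, with probability at least $1-\eta$,
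\[
|L\cap G|\le|G[V_+]|+h_\eta(G)+\eta|G| .
\]
\item[(b)] The threshold $k/2$ is optimal. Fix $\eps,\eta,C>0$, and take $s=\lceil(1+\eta)(\log n)/(2\eps)\rceil$ in Example~\ref{ex:class}. For large $n$ divisible by $s$, some $(\eps,n^{-C})$--edge DP attack outputs exactly $G$ with probability $1-o(1)$, and never outputs a longer list.
\end{enumerate}
\end{theorem}

For $\eta<1$, Theorem~\ref{thm:upper} shows that pure $\eps$--edge DP permits outright disclosure of only a vanishing fraction of this same network. By \eqref{eq:regular}, total disclosure under pure DP needs classes about four times as large.

\section{Discussion and Open Questions}\label{sec:discussion}

These results let a curator interpret edge DP without modeling the dependence between edges. The guarantee has limits, and it should be communicated together with them.

\textbf{Typical Edges and Finite Samples.} We bound the number of edges detected from one release. A particular edge may still be exposed, as the edge between the queens is in the hive example of \citet{hehir}. Our constants are also large. A version accurate at moderate values of $k$ would be useful in practice.

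\textbf{Networks without Communities.} Theorem~\ref{thm:upper} holds for all networks, but we prove it tight only when a suitable pattern exists. For a general network at levels far above $1/n$, we do not determine the optimal power.

\textbf{Computation and Local DP.} We do not claim that our attacks are efficient, and they use a trusted curator. The upper bounds also apply to any local protocol whose transcript is edge DP. We do not know whether efficient or local mechanisms attain the exposure when it lies strictly between $0$ and $m$.

\textbf{Other Relaxations.} Theorem~\ref{thm:approx} gives the worst-case degree threshold for $(\eps,\delta)$--DP. A formula for each network, or for a general $f$-DP guarantee, remains open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
For the first statement, apply Hall's theorem to match $K$ copies of each node of $S$ to distinct incident edges. For the second, let $T\subseteq S_0$ maximize $K|T|-e(T)$. Comparison with the empty set gives $e(T)\le K|T|$. For $U\subseteq S_0\setminus T$, maximality gives $K|U|\le e(T\cup U)-e(T)\le e(U)$.
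\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\theta=\eta/16$ and $a=\alpha^{1-\theta}$. Call a node \emph{heavy} if its degree in $L$ exceeds $an$. The expected number of heavy nodes is at most $\alpha^\theta n$. So for large $C$ there are at most $\eta n/3$ of them, with probability at least $1-\eta/2$. Let $L'$ be $L$ without the pairs that meet a heavy node. It is a function of $L$ and has maximum degree at most $an$.

Let $R=L'\cap G$. Call a set $T$ \emph{located} if every $v\in T$ has positive degree in $G$ and has at least $\theta^2\deg(v)/2$ edges of $R$ leaving $T$.

\emph{Step 1: located sets meet many edges.} We claim that, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:located}
e(T)\ge(1-2\theta)k|T|\quad\text{for every located $T$ with $|T|\ge\eta n/6$.}
\end{equation}
At the cost of a factor $A^n$ in the failure probability, we may take $G=\pi H$ for a fixed $H$. Fix a set $T$ of $t\ge\eta n/6$ vertices of $H$ with $e(T)<(1-2\theta)kt$, and condition on $\pi$ outside $T$. The graph $G_0$ obtained from $\pi H$ by deleting all edges that meet $\pi(T)$ is now fixed. There remain $t!$ equally likely completions of $\pi$.

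Fix a value of $L'$ and a vertex $v\in T$ of positive degree. The nodes of $\pi(N(v)\setminus T)$ have total degree at most $an\deg(v)$ in $L'$. Hence at most $2an/\theta^2$ nodes have $\theta^2\deg(v)/2$ or more $L'$-neighbors among them. It follows that at most $(2an/\theta^2)^t$ completions make $\pi(T)$ located. By \eqref{eq:group}, running the attack on $G_0$ in place of $\pi H$ changes probabilities by a factor of at most $e^{\eps e(T)}\le\alpha^{-(1-2\theta)t}$. Using $t!\ge(t/e)^t$, we obtain
\[
\Pr(\pi(T)\text{ is located})\le\alpha^{-(1-2\theta)t}\,\frac{(2an/\theta^2)^t}{t!}
\le\Big(\frac{12e\,\alpha^\theta}{\eta\theta^2}\Big)^{t}.
\]
For large $C$, the probability that \eqref{eq:located} fails is therefore at most $(2A)^n\big(12e\alpha^\theta/(\eta\theta^2)\big)^{\eta n/6}\le\eta/2$.

\emph{Step 2: an exposable set.} Assume \eqref{eq:located}, and let $r(v)$ be the degree of $v$ in $R$. Split the nodes with $r(v)\ge\theta\deg(v)>0$ into $S_0$, where $r(v)\ge4/\theta^2$, and $U$, where $r(v)<4/\theta^2$. The other nodes meet at most $2\theta m$ edges of $R$.

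Take a maximum cut of $R[U]$, and let $U'$ be its larger side. At least half of the $R$-edges at each node of $U'$ leave $U'$, so $U'$ is located. Its nodes have degree below $4/\theta^3$, which is less than $(1-2\theta)k$ for large $C$. By \eqref{eq:located}, $|U'|<\eta n/6$, so $|U|<\eta n/3$.

Let $K=\lceil(1-\eta)k\rceil$, which is at most $(1-\eta/2)k$ for large $C$. Take $T\subseteq S_0$ from Lemma~\ref{lem:hall}, and suppose $|T|\ge\eta n/3$. Mark each node independently with probability $\theta$. Let $T'$ consist of the unmarked $v\in T$ that have at least $\theta r(v)/2$ marked $R$-neighbors. Then $T'$ is located. By Chebyshev's inequality, a node of $T$ has too few marked neighbors with probability at most $4/(\theta r(v))\le\theta$. So some marking gives $|T'|\ge(1-2\theta)|T|\ge\eta n/6$. Now \eqref{eq:located} yields
\[
e(T)\ge e(T')\ge(1-2\theta)^2k|T|>K|T|,
\]
which contradicts the choice of $T$. Hence $|T|<\eta n/3$.

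Apart from at most $2\theta m$ exceptions, every edge of $L\cap G$ either lies inside the $K$-exposable set $S_0\setminus T$ or meets $T$, $U$ or a heavy node. The latter edges number at most $h_\eta(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=\log(1/\alpha)$, $K=\lceil(1+\eta)k\rceil$, $\lambda=\eta/8$ and $\eps'=\eps/(1+\lambda)$. Let $q$ be the number of vertices of $Q$, and let $D=\alpha^{-1/C}$.

\emph{Step 1: the attack.} A \emph{candidate} is a map $\phi:S\to V(Q)$, for some $S\subseteq[n]$, with $\dens(L_\phi)\le\alpha$. Define
\[
\gap(\phi,G)=\min\sum_{v\in S}\big(K-\#\{\text{edges owned by }v\}\big)_+ ,
\]
where the minimum is over all extensions $\psi:[n]\to V(Q)$ of $\phi$ and all ownerships of $G\cap L_\psi$. Choose a candidate with probability proportional to
\[
\exp\big(\eps'\lambda|L_\phi\cap G|-\eps'\gap(\phi,G)\big),
\]
and output $L_\phi$. Adding an edge to $G$ lowers each gap by $0$ or $1$. It therefore multiplies each weight, and the sum of the weights, by a factor in $[1,e^\eps]$. So the attack is $\eps$--edge DP.

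Let $S^*$ attain $\Phi^*=\Phi_K(G\cap L_\chi)$. If $|S^*|\le\eta n$, then $\Phi^*\le h_\eta(G)$ and there is nothing to prove. Otherwise $m\ge K|S^*|\ge\eta Kn$, and so
\begin{equation}\label{eq:budget}
\eps m\ge\eta\ell n .
\end{equation}
The restriction of $\chi$ to $S^*$ is a candidate with gap zero and weight $e^{\eps'\lambda\Phi^*}$. Consequently
\[
\Pr(|L\cap G|<\Phi^*-\eta m)\le Z e^{-\eps'\lambda\eta m},
\qquad Z=\sum_\phi e^{-\eps'\gap(\phi,G)} .
\]
Since $\eps'\ge\eps/2$, and $\eps m$ is large by \eqref{eq:budget}, it suffices to show that $\log Z\le\lambda\eta\eps m/4$.

\emph{Step 2: counting candidates.} For each $\phi$, fix an extension $\psi$ and an ownership that attain the gap. Call $v\in S$ \emph{rich} if it owns at least $\lambda K$ edges, and \emph{poor} otherwise. Each poor node contributes at least $(1-\lambda)K$ to the gap, and for large $C$,
\begin{equation}\label{eq:poor}
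\eps'(1-\lambda)K\ge(1+\eta)(1-2\lambda)\ell\ge(1+\eta/2)\ell\ge\log q .
\end{equation}

Let $\xi>0$ be a small constant and $p=1/(\xi\lambda K)$, which is less than $1$ for large $C$. Put each node into a set $W$ independently with probability $p$. Call a rich node \emph{covered} if it has a neighbor in $W$ in the graph $G\cap L_\psi$. A rich node is uncovered with probability at most $e^{-1/\xi}\le\xi$. By Markov's inequality we can fix $W$ with
\[
|W|+\#\{\text{uncovered rich nodes}\}\le3(p+\xi)n,\qquad\sum_{w\in W}\deg(w)\le6pm .
\]
The candidate $\phi$ is determined by the following data.
\begin{itemize}
\item The set $W$, and whether each node is outside $S$, poor, uncovered or covered. There are at most $8^n$ choices.
\item The values of $\psi$ on $W$ and on the uncovered rich nodes. There are at most $q^{3(p+\xi)n}$ choices.
\item For each covered node $v$, a neighbor $w\in W$ that covers it. There are at most $\prod_v(1+|N_G(v)\cap W|)\le e^{6pm}$ choices.
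\item For each covered node $v$, the value $\phi(v)$, which is adjacent to $\psi(w)$ in $Q$. There are at most $D^n$ choices.
\item The values of $\phi$ on the poor nodes. By \eqref{eq:poor}, the factor $e^{-\eps'\gap(\phi,G)}$ is at most the reciprocal of the number of these choices.
\end{itemize}
Hence $\log Z\le n\log(8D)+3(p+\xi)n\log q+6pm$. We now use \eqref{eq:budget}, $\log q\le2\ell$ and $K\ge\ell/\eps\ge C$ to obtain
\[
\frac{\log Z}{\eps m}\le\frac1\eta\Big(\frac{\log8}{\ell}+\frac1C+\frac{6}{\xi\lambda C}+6\xi\Big)+\frac{6}{\xi\lambda\ell}.
\]
As $\ell\ge\log C$, choosing $\xi$ small and then $C$ large makes this at most $\lambda\eta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
We apply both theorems with a parameter $\eta'\le\eta/2$ that tends to zero slowly. Their error terms are then $o(m)$. Since $\Phi_k$ is nonincreasing in $k$, the upper bound follows.

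In case (b), take $Q=H_n$ and $\chi=\pi^{-1}$, so that $L_\chi=\pi H_n$.

In case (a), let $F$ be the set of deleted edges. Starting from the components, repeatedly merge two classes of size at most $\alpha n/2$. This leaves at most $2/\alpha+1$ classes, each of size at most $\alpha n$. Let $Q$ consist of $\lceil2/\alpha\rceil+1$ disjoint loops, and let $\chi$ record the class of each node. Then $\dens(L_\chi)\le\alpha$, and it remains to check that
\[
\Phi_{(1+\eta/2)k}(H_n\setminus F)\ge\Phi_{(1+\eta)k}(H_n)-o(m).
\]
By passing to subsequences, we may assume that $k/d$ either tends to zero or is bounded away from zero. In the first case, Lemma~\ref{lem:hall} with $S_0=[n]$ shows that the left side is at least $m-|F|-O(kn)=m-o(m)$. In the second, take an optimal set and ownership for the right side. Discard the nodes that own more than $\eta k/2$ edges of $F$. There are at most $2|F|/(\eta k)=o(n)$ of them, so they meet $o(m)$ edges. The remaining set is $(1+\eta/2)k$-exposable in $H_n\setminus F$.
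\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
For a set $S$, let $s_i$ be the fraction of block $i$ that it contains. By Chernoff's bound and a union bound over $2^n$ sets, with probability tending to one we have $m\sim nd/2$ and, uniformly in $S$,
\[
|G[S]|=m\avg_i s_i^2+o(m).
\]
Applied to complements, this gives $e(S)=m\avg_i(2s_i-s_i^2)+o(m)$. Thus $h_\eta(G)\le2\eta m+o(m)$. With $\sigma=2(1-x)$ and $K=\lceil k\rceil$, we also get
\begin{equation}\label{eq:surplus}
e(S)-K|S|=m\avg_i s_i(\sigma-s_i)+o(m).
\end{equation}

Let $S$ be $K$-exposable. Apply Lemma~\ref{lem:hall} and \eqref{eq:surplus} to the part of $S$ in the blocks with $s_i>\sigma_+$. This gives $\avg_i s_i(s_i-\sigma_+)_+=o(1)$, and hence $|G[S]|/m\le\min(1,\sigma_+)^2+o(1)$.

Conversely, fix $0<s<\min(1,\sigma)$, and let $S_0$ contain a fraction $s$ of each block, rounded down. By \eqref{eq:surplus}, the set $T\subseteq S_0$ of Lemma~\ref{lem:hall} has $|T|=o(n)$. So $\Phi_k(G)/m\ge s^2-o(1)$.

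Therefore $\Phi_k(G)/m\to\min(1,\sigma_+)^2$ in probability, and this limit is continuous in $x$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, with the pattern from case (a) above, and let $\eta\to0$.
\end{proof}

For Theorem~\ref{thm:groups} we need a counting bound for spanning subgraphs.

\begin{lemma}\label{lem:count}
For all $B\ge1$, $\Delta\ge1$ and $\gamma>0$ there is $\rho>0$ such that the following holds for large $n$. Let $w:[n]^2\to[1/B,B]$ be symmetric, with $|\sum_{U\times U'}(w-1)|\le\rho n^2$ for all $U,U'\subseteq[n]$. Then every graph $H$ of maximum degree at most $\Delta$ satisfies
\[
\E\prod_{\{u,v\}\in H}w(\pi(u),\pi(v))\le e^{\gamma n}.
\]
\end{lemma}

\begin{proof}
Fix a small $\tau>0$. For $j\le\Delta$, call $x\in[n]^j$ \emph{bad} for a set $P$ if $\avg_{b\in P}\prod_iw(x_i,b)>1+\tau$. If $|P|\ge\tau n$, then
\[
\avg_{x\in[n]^j}\Big(\avg_{b\in P}\prod_iw(x_i,b)-1\Big)^2\le\frac{4\Delta B^{2\Delta}\rho}{\tau}.
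\]
This is the usual counting argument \citep{lovasz}. Expand the square and replace the factors $w$ by $1$ one at a time. When $w(x_i,b)$ is replaced and the other variables are fixed, the remaining factors form a product of a function of $x_i$ and a function of $b$. So each replacement costs at most $B^{2\Delta}\rho/\tau$. By Markov's inequality, for any $J=\lceil2/\tau^2\rceil$ such sets $P$, the fraction of $j$-tuples that are bad for one of them is at most some $\rho'$, where $\rho'\to0$ as $\rho\to0$.

Reveal $\pi(1),\dots,\pi(n)$ in order, and let $P_v$ be the set of values unused before step $v$. Put
\[
W_v(b)=\prod_{u<v,\ \{u,v\}\in H}w(\pi(u),b),\qquad\mu_v=\avg_{b\in P_v}W_v(b).
\]
The product in the lemma is $\prod_vW_v(\pi(v))$, and $\prod_vW_v(\pi(v))/\mu_v$ has mean one. Record $P_v$ at step $1$ and every $\lfloor\tau^2n\rfloor$ steps afterward, up to step $(1-\tau)n$. This gives at most $J$ sets. Call $v$ \emph{bad} if the tuple of values of its earlier neighbors is bad for a recorded set. If $v\le(1-\tau)n$, the latest recorded set contains $P_v$ and has size at most $(1+\tau)|P_v|$. So $\mu_v\le(1+\tau)^2$ unless $v$ is bad. When at most $\tau n$ vertices are bad, it follows that
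\[
\prod_v\mu_v\le(1+\tau)^{2n}B^{\Delta(2\tau n+1)} .
\]

If more vertices are bad, then at least $\tau n/\Delta^2$ of them have pairwise disjoint neighborhoods. Any event is at most $e^n$ times as likely for $\pi$ as for a uniformly random map $[n]\to[n]$. A union bound over the recorded sets and the chosen vertices bounds the probability of this case by $2^{(J+1)n}e^n(\rho')^{\tau n/\Delta^2}$. For small $\rho$ this is at most $B^{-\Delta n}$, so this case contributes at most $1$ to the expectation. Choosing $\tau$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
(a) The Legendre transform of the Bernoulli relative entropy gives
\[
f_\eps(a)=\inf_{\lambda>0}\frac{\eps+\log(1+(e^\lambda-1)a)}{\lambda}.
\]
This function is concave and upper semicontinuous on $[0,1]$, hence continuous. By compactness, a finite set $\Lambda$ attains the infimum to within $\eta/2$ for all $a$. Put $\gamma=\eta\min\Lambda/8$ and $B=e^{\max\Lambda}$, and take $\rho$ from Lemma~\ref{lem:count}.

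We use the regularity lemma \citep{sz} in the following form. Every graph $L$ has a partition $V_1,\dots,V_t$, with $t$ bounded in terms of $\rho/B$, such that
\[
\sum_{i,j}\ \max_{U\subseteq V_i,\,U'\subseteq V_j}\Big|\sum_{U\times U'}\big(1_L(u,v)-a(u,v)\big)\Big|\le\rho n^2/B .
\]
Fix one such partition for each $L$. For $\lambda\in\Lambda$, define
\[
w_L(u,v)=\frac{e^{\lambda1_L(u,v)}}{1+(e^\lambda-1)a(u,v)} .
\]
On each $V_i\times V_j$, the function $w_L-1$ equals $1_L-a$ times a constant in $[0,B]$. So $w_L$ satisfies the hypotheses of Lemma~\ref{lem:count}.

Condition on the isomorphism class of $G$, so that $G=\pi H$. By \eqref{eq:group}, we may run the attack on the empty graph at the cost of a factor $e^{\eps m}$. Its output is then independent of $\pi$. Hence $\E\prod_{\{u,v\}\in G}w_L(u,v)\le e^{\eps m+\gamma n}$. By Markov's inequality and concavity of the logarithm, with probability at least $1-|\Lambda|e^{-\gamma n}$,
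\[
\lambda|L\cap G|-m\log(1+(e^\lambda-1)\bar\alpha)\le\eps m+2\gamma n\qquad\text{for all }\lambda\in\Lambda .
\]
Since $n\le2m$, dividing by $\lambda m$ and minimizing over $\Lambda$ proves (a).

(b) Choose $b\in(a,f_\eps(a))$ with $b\ge f_\eps(a)-\eta/2$. Put $\kappa=\kl(b\|a)<\eps$ and $\lambda=\log\frac{b(1-a)}{a(1-b)}$. We choose $\gamma\in(0,\eta/4)$ small and then $s$ large.

A \emph{copy} is a disjoint union of $s$-cliques covering $[n]$. It has $m=n(s-1)/2$ edges. A \emph{refinement} of a copy is a graph obtained by splitting its cliques into smaller cliques. Each copy has at most $s^n$ refinements, and $s^n\le e^{\gamma^2m}$ for large $s$. Say that $L$ \emph{fits} a copy if $|L\cap F|\ge b|F|-\gamma m$ for all its refinements $F$. Let $P_0$ be the law of a list that contains each pair independently with probability $a$. On input $G$, output $L$ with probability proportional to
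\[
P_0(L)\,\max\{e^{-\eps|H\setminus G|}:H\text{ is a copy that $L$ fits}\},
\]
where an empty maximum is zero. Adding an edge multiplies each weight by a factor in $[1,e^\eps]$, so this attack is $\eps$--edge DP.

Let $G$ be a copy, and let $P_1$ be $P_0$ with the probability raised to $b$ on the edges of $G$. By Hoeffding's inequality, with $P_1$-probability at least $1-(s^n+1)e^{-2\gamma^2m}\ge1/2$, the list fits $G$ and has $|L\cap G|\le(b+\gamma)m$. For such lists,
\[
P_1(L)/P_0(L)=e^{\kappa m+\lambda(|L\cap G|-bm)}\le e^{(\kappa+\lambda\gamma)m}.
\]
So the total weight is at least $\frac12e^{-(\kappa+\lambda\gamma)m}$.

Suppose the maximum for $L$ is attained at $H$. Then $F=H\cap G$ is a refinement of both copies, and $|H\setminus G|=m-|F|$. For fixed $F$, Chernoff's bound gives $P_0(|L\cap F|\ge b|F|-\gamma m)\le e^{-\kappa|F|+\lambda\gamma m}$. The lists with $|F|<(1-\eta/4)m$ therefore have total probability at most
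\[
2\exp\big(\gamma^2m+2\lambda\gamma m-(\eps-\kappa)\eta m/4\big),
\]
which tends to zero for small $\gamma$. Every other possible output has $|L\cap G|\ge(b-\eta/2)m$.

Finally, the output law is at most $e^{O(n)}P_0$. Under $P_0$, the probability that $|\sum_{U\times U'}(1_L-a)|>n^{7/4}$ for some $U,U'$ is $e^{-\Omega(n^{3/2})}$. So with probability tending to one, $L$ has density $a+o(1)$ between any two sets of size at least $n^{0.9}$. A bounded number of smaller groups meet $o(m)$ edges. Hence $\bar\alpha=a+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(a) Put $\theta=\eta/4$ and $a=\alpha^{1-\theta}$. Define heavy nodes and $L'$ as in the proof of Theorem~\ref{thm:upper}. For large $C$, there are at most $\eta n/2$ heavy nodes with probability at least $1-\eta/2$.

Condition on the isomorphism class, so that $G=\pi H$. Let $S$ be the set of vertices $v$ of $H$ such that $0<\deg(v)<(1-\eta)k/2$ and $\pi$ maps at least $\theta\deg(v)$ of the edges at $v$ into $L'$. The other vertices of degree below $(1-\eta)k/2$ account for at most $2\theta m$ edges of $L'\cap G$. It therefore suffices to show that $\Pr(|S|>\eta n/2)\le\eta/2$.

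Let $j=\lceil4/\eta\rceil$, and draw vertices $v_1,\dots,v_j$ independently and uniformly. Let $\mathcal E$ be the event that they are distinct, pairwise nonadjacent and all in $S$. For large $C$,
\[
\Pr(\mathcal E)\ge\big((\eta/2)^j-2j^2/C\big)\Pr(|S|>\eta n/2)\ge\tfrac12(\eta/2)^j\,\Pr(|S|>\eta n/2).
\]

For distinct $v_i$, define $\pi'$ by $\pi'(v_{i+1})=\pi(v_i)$, with indices modulo $j$, and $\pi'=\pi$ elsewhere. If every $v_i$ has degree below $(1-\eta)k/2$, then $|\pi H\triangle\pi'H|\le(1-\eta)kj$. We use \eqref{eq:group} to run the attack on $\pi'H$ instead. The law of $(\pi',L')$ then does not depend on the $v_i$, so we may fix $(\pi',L')$ first and draw the $v_i$ in order. On $\mathcal E$, for each $i<j$, the node $\pi'(v_{i+1})$ has at least $\theta\deg(v_i)$ neighbors in $L'$ among $\pi'(N(v_i))$. Given $v_i$, at most $an/\theta$ nodes have this property. Therefore
\[
\Pr(\mathcal E)\le\alpha^{-(1-\eta)j}\big((a/\theta)^{j-1}+kj\delta\big)\le\theta^{-j}\alpha^2+j\alpha^{C-j},
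\]
where we used $(1-\theta)(j-1)-(1-\eta)j\ge2$. The right side tends to zero as $C\to\infty$.

(b) Choose constants $\eps''<\eps'<\eps$ and $\gamma,c\in(0,1)$ with $(2-\gamma)s\eps''\ge(1+c)\log n$. Let $r=Rs$, for a large integer constant $R$. Define copies as in the previous proof. For an arbitrary graph $G$, let $H_0$ be a copy that minimizes $|G\triangle H_0|$. We claim that, uniformly in $G$,
\begin{equation}\label{eq:others}
\sum_{H\ne H_0:\ |G\triangle H|\le r}e^{-\eps''|G\triangle H|}=O(n^{-c}).
\end{equation}

Every copy $H$ in the sum has $|H_0\triangle H|\le2r$. If $H$ splits a clique of $H_0$ into parts of which the largest has size $s-y$, then it separates at least $sy/2$ pairs. So these values of $y$ sum to at most $4R$. For large $n$ the largest parts exceed $s/2$, and they match the cliques of $H_0$ with those of $H$. Thus $H$ arises by moving a set $J$ of nodes to other cliques, where $2\le|J|\le4R$. Since all cliques have size $s$, each $J$ gives at most $|J|!$ copies. Each moved node lies in at least $2(s-|J|)$ pairs of $H_0\triangle H$ whose other node is unmoved.

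Call a node \emph{damaged} if it lies in at least $\gamma s/2$ pairs of $G\triangle H_0$. If the sum is nonempty, at most $4R/\gamma$ nodes are damaged. There are then $O(n^i)$ copies for which $J$ has exactly $i$ undamaged nodes. For $i\ge1$ and large $n$, each of them has $|G\triangle H|\ge i(2-\gamma)s$, so together they contribute $O(n^{-ci})$. For $i=0$, the choice of $H_0$ gives $|G\triangle H|\ge|H_0\triangle H|/2\ge(2-\gamma)s$, and the contribution is $O(n^{-1-c})$. This proves \eqref{eq:others}.

Let $\psi(y)=1/(1+n^{-c/3}e^{\eps'y})$ for $y\le r$, and $\psi(y)=0$ for $y>r$. Output each copy $H$ with probability $\psi(|G\triangle H|)$, and otherwise output the empty list. By \eqref{eq:others}, the copies other than $H_0$ have total probability $O(n^{-2c/3})$, whereas $1-\psi\ge n^{-c/3}/2$. So the attack is well defined for large $n$, and the empty list has probability
\[
(1+o(1))\big(1-\psi(|G\triangle H_0|)\big).
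\]

Changing one edge changes the distance to each copy, and to the nearest copy, by at most one. Between consecutive integers up to $r$, both $\psi$ and $1-\psi$ change by a factor of at most $e^{\eps'}$. Also $\psi(r)=o(1)$. Hence, for large $n$, every output probability changes by a factor of at most $e^\eps$, except for copies whose distance moves between $r$ and $r+1$. By \eqref{eq:others}, the copies at distance exactly $r$ have total probability $O(n^{c/3}e^{-(\eps'-\eps'')r})$. This is at most $n^{-C}$ for large $R$ and $n$. The attack is thus $(\eps,n^{-C})$--edge DP. When $G$ is a copy, it outputs $G$ with probability $\psi(0)=1-o(1)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Asi and Duchi(2020)]{ad} H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}, 2020.
\bibitem[Bai et~al.(2026)]{bai} J. Bai, G. He, X. Gu, D. Kifer and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.
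\bibitem[Chen et~al.(2023)]{chen} H. Chen, V. Cohen-Addad, T. d'Orsi, A. Epasto, J. Imola, D. Steurer and S. Tiegel. Private estimation algorithms for stochastic block models and mixture models. \emph{NeurIPS}, 2023.
\bibitem[De(2012)]{de} A. De. Lower bounds in differential privacy. \emph{TCC}, 2012.
\bibitem[D'Silva et~al.(2026)]{sok} N. D'Silva, S. Nepal and S. Kanhere. SoK: Practical aspects of releasing differentially private graphs. arXiv:2603.18779, 2026.
\bibitem[Dwork and Lei(2009)]{dl} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[Dwork et~al.(2006)]{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2015)]{dfh} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
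\bibitem[Ghosh and Kleinberg(2016)]{gk} A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508, 2016.
\bibitem[Hakimi(1965)]{hakimi} S. L. Hakimi. On the degrees of the vertices of a directed graph. \emph{Journal of the Franklin Institute}, 279, 1965.
\bibitem[Hardt and Talwar(2010)]{ht} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[Hay et~al.(2009)]{hay} M. Hay, C. Li, G. Miklau and D. Jensen. Accurate estimation of the degree distribution of private networks. \emph{ICDM}, 2009.
\bibitem[Hehir et~al.(2025)]{hehir} J. Hehir, X. Niu and A. Slavkovi\'c. Interpreting network differential privacy. arXiv:2504.12520, 2025.
\bibitem[Kifer and Machanavajjhala(2014)]{km} D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. \emph{ACM Transactions on Database Systems}, 39, 2014.
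\bibitem[Lov\'asz(2012)]{lovasz} L. Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem[McSherry and Talwar(2007)]{mt} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Mohamed et~al.(2022)]{mnvt} M. S. Mohamed, D. Nguyen, A. Vullikanti and R. Tandon. Differentially private community detection for stochastic block models. \emph{ICML}, 2022.
\bibitem[Song et~al.(2017)]{swc} S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. \emph{SIGMOD}, 2017.
\bibitem[Steinke et~al.(2023)]{snj} T. Steinke, M. Nasr and M. Jagielski. Privacy auditing with one (1) training run. \emph{NeurIPS}, 2023.
\bibitem[Szemer\'edi(1978)]{sz} E. Szemer\'edi. Regular partitions of graphs. In \emph{Probl\`emes combinatoires et th\'eorie des graphes}, CNRS, 1978.
\bibitem[Wasserman and Zhou(2010)]{wz} L. Wasserman and S. Zhou. A statistical framework for differential privacy. \emph{Journal of the American Statistical Association}, 105, 2010.
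\bibitem[Wu et~al.(2022)]{wu} F. Wu, Y. Long, C. Zhang and B. Li. LinkTeller: Recovering private edges from graph neural networks via influence analysis. \emph{IEEE Symposium on Security and Privacy}, 2022.
\end{thebibliography}

\end{document}
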